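\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{abstraction}[theorem]{Abstraction}
\newtheorem{algo}{Algorithm}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\title{Relational Learning by Masked Modeling:\\
A Short Proof from a Stationary Distribution Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model pre-trained by Masked Modeling (MM) only learns to complete partial observations, yet Chen, Fang, Lin and Liu (2024) showed that it approximately determines the weighted hypergraph behind its data. We give a shorter proof of their sample complexity theorem by asking: \emph{what happens if masking and completion are applied over and over?} With the mask frequencies of the training set, this Markov chain leaves the empirical distribution of the hyperedges exactly invariant. With the true mask probabilities, its stationary distribution is nearly the same, because flows balance across cuts. Two applications of Hoeffding's inequality finish the proof. The argument needs no separate recovery of the hyperedge set, no search for paths and no renormalization. It gives the theorem with its stated constants, at every accuracy, and under weaker conditions on the sample sizes.
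\end{abstract}

\section{Introduction}

Pre-trained models appear to know how the entities of the world are related. \citet{chen2024} make this precise by treating relations as weighted hyperedges and data as random hyperedges. Their main result, Theorem~5.6 of their paper, concerns Masked Modeling (MM). It says that a hypergraph with $m$ hyperedges can be read off an MM pre-trained model with small error $\epsilon$ after $\tilde O(m/\epsilon^2)$ samples, provided each sample is masked often enough. A single prediction only compares hyperedges that share a masked version, so a proof has to answer one question: \emph{how are these local comparisons assembled into global weights?}

The original proof works in two phases. The first finds the hyperedges. The second runs a breadth-first search, multiplies estimated weight ratios along its paths, and normalizes the products. The analysis follows the error through each of these operations. It also needs a coverage estimate, a lower bound on all empirical frequencies, and a concentration lemma with a separate tolerance for each hyperedge.

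In this work, we let a Markov chain do the assembly. One step masks the current hyperedge and asks the model to complete it, and the stationary distribution is our estimate. The chain is the denoising chain of \citet{bengio2013}. What makes it easy to analyze here is that it is an entrywise small perturbation of a chain whose stationary distribution is \emph{exactly} the empirical distribution of the data.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \citet{chen2024} from one identity, one short lemma and two tail bounds. The tail bound that controls the masks also accounts for unseen hyperedges, so no coverage argument is needed.
\item We obtain weaker sufficient conditions at no extra cost. They do not involve the MM path length, and they allow a single mask per sample.
\end{itemize}

\section{Related Work}

\textbf{Hypergraph Recovery.}
The framework and the theorem are due to \citet{chen2024}, whose proof is the only earlier one we know. We keep three of its ingredients: the counting formula for the trained model, the splitting of the error at the empirical distribution, and the use of Hoeffding's inequality on the masks conditionally on the hyperedges. The reconstruction and its analysis are different.

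\textbf{Stationary Distributions as Estimators.}
\citet{bengio2013} proposed alternating corruption and denoising, and studied the consistency of the resulting stationary distribution. \citet{bengio2014} related its error to perturbation theory. Rank Centrality \citep{negahban2017} uses the same principle to turn pairwise comparisons into scores, and \citet{yang2026} analyze it through stationary flows. We apply the denoising chain to the model of \citet{chen2024} and obtain explicit sample sizes.

\textbf{Perturbation and Concentration.}
\citet{ocinneide1993} showed that small relative changes in a transition matrix cause small relative changes in its stationary distribution; see also \citet{thiede2015}. Lemma~\ref{lm:cut} is a version of his result, which we prove in full from the standard balance of flows across a cut \citep{kelly1979}. Our bound on the empirical distribution is the classical union bound over subsets, as in \citet{weissman2003}.

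\textbf{Theories of Masked Prediction.}
\citet{li2024} prove finite-sample recovery bounds in terms of approximate tensorization constants, also passing through the empirical distribution. \citet{cai2026} study how the mask schedule affects the stability of recovery. In those results the predictions are the conditionals of one joint distribution. Here they need not be, and no functional inequality is used.

\section{Preliminary}

\textbf{Hypergraph.}
A weighted hypergraph $(\cV,\cE,w)$ has a finite node set $\cV$, a family $\cE$ of subsets of $\cV$, and nonnegative weights $w$ on $\cE$. We extend $w$ by zero to all other subsets. The dissimilarity of two hypergraphs is $d(\cH_1,\cH_2)=\|w_1-w_2\|_1$. A bijection of node sets acts on hypergraphs by renaming nodes.

\textbf{Probability.}
We use three textbook facts. First, a finite irreducible stochastic matrix has a unique stationary distribution, and all its entries are positive. Second, distributions $p,q$ on a finite set satisfy
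\begin{equation}\label{eq:tv}
\|p-q\|_1=2\max_{S}\bigl(p(S)-q(S)\bigr),
\end{equation}
where $S$ ranges over subsets. Third, if $Z$ is the average of $n$ independent Bernoulli variables of mean $\mu$ and $s>0$, then each of the events $Z-\mu\ge s$ and $\mu-Z\ge s$ has probability at most $\exp(-2ns^2)$ \citep{hoeffding1963}.

\section{Hypergraph Recovery Framework}

We recall the setting of \citet{chen2024}, writing $x$ for a masked hyperedge.

\begin{abstraction}[World and Perception]
The world is a hypergraph $\cH_0=(\cV_0,\cE_0,w_0)$ with $m$ hyperedges, whose weights sum to one. A bijection $\phi_0$ from $\cV_0$ to the vocabulary $\cV$ of the model turns it into $\cH=\phi_0(\cH_0)=(\cV,\cE,w)$.
\end{abstraction}

\begin{abstraction}[Data Generation]
Draw $e_1,\dots,e_N$ independently from $w$. Given these, draw $x_{tk}\sim\pi(\cdot\mid e_t)$ independently for $1\le t\le N$ and $1\le k\le K$, where $\pi$ is the masking strategy. The dataset consists of the $NK$ pairs $(e_t,x_{tk})$.
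\end{abstraction}

Let $f(e)$ be the number of indices $t$ with $e_t=e$. Let $g(e,x)$ be the number of occurrences of $(e,x)$ in the dataset, and put $g(x)=\sum_e g(e,x)$.

\begin{abstraction}[Masked Modeling]
The model $\cM$ minimizes the cross-entropy loss $-\sum_{e,x}g(e,x)\log\cM(e\mid x)$ with no restriction on its capacity. By Gibbs' inequality, this means that
\begin{equation}\label{eq:model}
\cM(e\mid x)=\frac{g(e,x)}{g(x)}\qquad\text{whenever } g(x)>0.
\end{equation}
\end{abstraction}

The loss does not constrain $\cM$ on inputs with $g(x)=0$, and there we read \eqref{eq:model} as zero. Section~\ref{sec:id} explains how to allow arbitrary values instead.

\begin{definition}[$\epsilon$-Approximate Relational Learning]
The model achieves $\epsilon$-approximate relational learning if a testing algorithm extracts from it a hypergraph $\hat\cH$ with $d(\phi(\hat\cH),\cH_0)\le\epsilon$ for some bijection $\phi$ of the node sets.
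\end{definition}

We use the same testing algorithm for all worlds and take $\phi=\phi_0^{-1}$. The goal is therefore $d(\hat\cH,\cH)\le\epsilon$.

\section{Main Results for Entity Relational Learning}

\subsection{Identification}\label{sec:id}

Masking $e$ and completing the result produces $e'$ with probability
\[
P(e,e')=\sum_x\pi(x\mid e)\,\cM(e'\mid x).
\]

\begin{algo}[Hypergraph Estimation by Masking and Completion]\label{alg}
Given $\cM$ and $\pi$, let $\hat\cE$ be the set of hyperedges that $\cM$ predicts with positive probability on some input. If $P$ is an irreducible stochastic matrix on $\hat\cE$, let $q$ be its stationary distribution. Otherwise let $q$ be uniform on $\hat\cE$. Return $\hat\cH=(\cV,\hat\cE,q)$.
\end{algo}

To see what this algorithm identifies, consider the empirical counterparts of $w$, $\pi$ and $P$:
\[
p(e)=\frac{f(e)}{N},\qquad
\hat\pi(x\mid e)=\frac{g(e,x)}{Kf(e)},\qquad
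\hat P(e,e')=\sum_x\hat\pi(x\mid e)\,\cM(e'\mid x),
\]
where $\hat\pi(\cdot\mid e)=0$ if $f(e)=0$. They appear only in the analysis.

\begin{proposition}[Exact Invariance]\label{prop}
For every dataset, $p\hat P=p$.
\end{proposition}

In words, if we pick a random training pair, discard its hyperedge and let $\cM$ supply a new one, we again have a random training pair.

The algorithm can also handle a model that behaves arbitrarily on unseen inputs. The testing algorithm of \citet{chen2024} takes a candidate hyperedge set, their $\cE_0$, as a further input. For ours a single hyperedge of $\cE$ is enough: let $\hat\cE$ be the set of states reachable from it under $P$. The proof below covers both versions.

\subsection{Data Efficiency}

The three assumptions are those of the original theorem. Write $e\leftrightarrow e'$ if some $x$ has both $\pi(x\mid e)>0$ and $\pi(x\mid e')>0$.

\begin{assumption}[Weights]\label{as:w}
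The ratio $\kappa=\max_{e\in\cE}w(e)/\min_{e\in\cE}w(e)$ is finite.
\end{assumption}

\begin{assumption}[Masks]\label{as:mask}
For each $e\in\cE$, the distribution $\pi(\cdot\mid e)$ has at most $C_\pi$ nonzero entries, each at least $c_\pi>0$.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:path}
Any two hyperedges are joined in $\cE$ by a $\leftrightarrow$-path of length at most $L$, where $L\ge1$.
\end{assumption}

\begin{theorem}[Upper Bound by MM]\label{thm}
Suppose that Assumptions~\ref{as:w}--\ref{as:path} hold. Let $\epsilon>0$, $0<\delta<1$ and $\Lambda=\log(3mC_\pi/\delta)$. If
\begin{equation}\label{eq:new}
N\ge\frac{8}{\epsilon^2}\log\frac{3\cdot2^m}{\delta},\qquad
N\ge2m\kappa\Lambda,\qquad
NK\ge\frac{64m^3\kappa\Lambda}{c_\pi^2\epsilon^2},
\end{equation}
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies $d(\hat\cH,\cH)\le\epsilon$, so that $\cM$ achieves $\epsilon$-approximate relational learning. In particular, this conclusion holds if
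\begin{equation}\label{eq:old}
K\ge\frac{2^{14}m^2\kappa^2L^2}{c_\pi^2\epsilon^2}\log\frac{6mC_\pi}{\delta},\qquad
N\ge\max\left\{\frac{2m\kappa}{c_\pi}\log\frac{3mC_\pi}{\delta},\ \frac{8m}{\epsilon^2}\log\frac{6m}{\delta}\right\}.
\end{equation}
\end{theorem}

The last assertion is Theorem~5.6 of \citet{chen2024}. Their proof takes $\epsilon$ sufficiently small, in one place at most the smallest weight, in order to bound the frequencies $f(e)/N$ from below. We average over $f(e)$ instead and need no such restriction.

The proof, in Appendix~\ref{app}, runs as follows. Hoeffding's inequality shows that $p$ is close to $w$ and that $\hat\pi$ is within a factor $1\pm\eta$ of $\pi$. Since $P$ and $\hat P$ are built from the same model, they agree to within the same factor. Their stationary distributions $q$ and $p$ are then at distance at most $4m\eta$. At no point do we estimate a prediction of $\cM$ or a ratio of two predictions.

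With all other parameters fixed, \eqref{eq:new} can be met with $K=1$ and $O(\epsilon^{-2})$ training pairs, whereas \eqref{eq:old} asks for $\Omega(\epsilon^{-4})$ pairs. The path length is absent from \eqref{eq:new} because the factor $m$ in $4m\eta$ covers every connected structure. We do not claim that the third condition is optimal in $m$, or that short paths cannot help.

\section{Conclusion and Outlook}

The hypergraph learned by MM can be read off as the stationary distribution of masking and completion, and this reduces the sample complexity theorem to an exact invariance and a comparison of flows. As in the original theorem, the model is assumed to minimize the training loss exactly. We leave open the best trade-off between $N$ and $K$, and the extension to approximate minimizers.

\appendix
\section{Proof}\label{app}

\subsection{Proof of Proposition~\ref{prop}}

We have $p(e)\hat\pi(x\mid e)=g(e,x)/(NK)$ for all $e$ and $x$. Hence, by \eqref{eq:model},
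\[
(p\hat P)(e')=\sum_x\frac{g(x)}{NK}\,\cM(e'\mid x)=\sum_x\frac{g(e',x)}{NK}=p(e').
\]

\subsection{Proof of Theorem~\ref{thm}}

\begin{lemma}[after O'Cinneide]\label{lm:cut}
Let $P,\hat P$ be stochastic $m\times m$ matrices with stationary distributions $q,p$, respectively. Suppose that $P$ is irreducible and that $|\hat P-P|\le\eta P$ entrywise, where $0\le\eta\le1/2$. Then $\|p-q\|_1\le4m\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:cut}]
The two matrices have the same zero entries, so $\hat P$ is irreducible and $p>0$. Number the states so that the ratios $h_i=q_i/p_i$ are nonincreasing. Then $h_1\ge1$, since $p$ and $q$ both sum to one.

Fix $1\le k<m$. A step of a stationary chain preserves the mass of $\{1,\dots,k\}$, so the flow out of this set equals the flow into it. Let $F$ be this common flow for $(p,\hat P)$; it is positive by irreducibility. The same balance for $(q,P)$, together with $\hat P/(1+\eta)\le P\le\hat P/(1-\eta)$, gives
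\[
\frac{h_kF}{1+\eta}\;\le\sum_{i\le k<j}q_iP_{ij}\;=\sum_{i\le k<j}q_jP_{ji}\;\le\;\frac{h_{k+1}F}{1-\eta}.
\]
Thus $h_{k+1}\ge(1-2\eta)h_k$, and every $h_i$ is at least $(1-2\eta)^{m-1}\ge1-2m\eta$. It follows that $p(S)-q(S)\le2m\eta$ for every set $S$, and \eqref{eq:tv} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Assume \eqref{eq:new}. Two distributions are at distance at most $2$, so we may suppose that $\epsilon\le2$. Put $\eta=\epsilon/(8m)\le1/4$.

\emph{The hyperedges.} By \eqref{eq:tv} and Hoeffding's inequality for each of the $2^m$ sets $S\subseteq\cE$,
\begin{equation}\label{eq:edges}
\Pr\bigl(\|p-w\|_1>\epsilon/2\bigr)\le2^m\exp(-N\epsilon^2/8)\le\delta/3.
\end{equation}

\emph{The masks.} We show that, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:masks}
|\hat\pi(x\mid e)-\pi(x\mid e)|\le\eta\,\pi(x\mid e)\qquad\text{for all $e\in\cE$ and all $x$.}
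\end{equation}
Only pairs with $\pi(x\mid e)>0$ can violate this, and there are at most $mC_\pi$ of them. Fix one. Given $e_1,\dots,e_N$, the number $\hat\pi(x\mid e)$ is an average of $Kf(e)$ independent Bernoulli variables of mean $\pi(x\mid e)\ge c_\pi$. A violation therefore has conditional probability at most $2\exp(-\lambda f(e))$, where
\[
\lambda=2K\eta^2c_\pi^2=\frac{Kc_\pi^2\epsilon^2}{32m^2}.
\]
This bound holds trivially when $f(e)=0$ as well. Now $f(e)$ is binomial with parameters $N$ and $w(e)$, and $w(e)\ge1/(m\kappa)$ because the largest weight is at least $1/m$. Since $1-\exp(-\lambda)\ge\frac12\min\{1,\lambda\}$,
\[
\E\exp(-\lambda f(e))=\bigl[1-w(e)\bigl(1-\exp(-\lambda)\bigr)\bigr]^N
\le\exp\left(-\frac{N\min\{1,\lambda\}}{2m\kappa}\right)\le\exp(-\Lambda),
\]
where the final step uses the last two conditions in \eqref{eq:new}. So \eqref{eq:masks} fails with probability at most $2mC_\pi\exp(-\Lambda)=2\delta/3$.

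\emph{The chain.} Suppose that \eqref{eq:masks} holds. As $\eta<1$, every pair $(e,x)$ with $e\in\cE$ and $\pi(x\mid e)>0$ occurs in the dataset. By \eqref{eq:model}, $P$ and $\hat P$ are then stochastic matrices on $\cE$, and $P(e,e')>0$ whenever $e\leftrightarrow e'$. Hence $P$ is irreducible by Assumption~\ref{as:path}, and $\hat\cE=\cE$ in either version of the algorithm. Multiplying \eqref{eq:masks} by $\cM(e'\mid x)$ and summing over $x$ gives $|\hat P-P|\le\eta P$. Proposition~\ref{prop} and Lemma~\ref{lm:cut} now yield $\|q-p\|_1\le4m\eta=\epsilon/2$. Together with \eqref{eq:edges}, this shows that, with probability at least $1-\delta$,
\[
d(\hat\cH,\cH)\le\|q-p\|_1+\|p-w\|_1\le\epsilon.
\]

\emph{The original constants.} It remains to check that \eqref{eq:old} implies \eqref{eq:new}. The first condition follows from $(6m/\delta)^m\ge3\cdot2^m/\delta$, and the second from $c_\pi\le1$. Since $\kappa$, $L$ and $\log(6mC_\pi/\delta)$ are all at least $1$, we also have $K\ge32m^2/(c_\pi^2\epsilon^2)$. Multiplying this by the second condition gives the third.
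\end{proof}

\end{document}
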